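\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\POPS}{\mathrm{POPS}}

\title{Permutation Routing in Partitioned Optical Passive Stars Networks:\\
a Proof by Pairing Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Mei and Rizzi on Partitioned Optical
Passive Stars (POPS) networks: with $g$ groups of $d$ processors, every
permutation known in advance can be routed in $2\lceil d/g\rceil$ slots, and
in a single slot if $d=1$. The proof consists of one exchange argument and one
schedule, both the same for $d\le g$ and for $d>g$. It invokes no matching or
edge-coloring theorem. All it needs from graph theory is that a cycle whose
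edges alternate between two colors has even length.
\end{abstract}

\section{Introduction}

A Partitioned Optical Passive Stars network \cite{chiarulli,gm} connects
processors by means of \emph{couplers}, optical devices that forward the signal
on one of their inputs to all of their outputs. The network $\POPS(d,g)$ has
$n=dg$ processors, numbered from $0$ to $n-1$. They form $g$ groups of size
$d$, with processor $i$ in group $\lfloor i/d\rfloor$. Each ordered pair of
groups $(a,b)$, including $a=b$, has its own coupler $c(b,a)$. The processors
of group $a$ can write to it, and those of group $b$ can read from it.

Time is divided into \emph{slots}. Within a slot, a processor may compute
locally, write one packet to any of its outgoing couplers, and read one of its
incoming couplers. Two processors may not write to the same coupler in the same
slot.

Mei and Rizzi \cite{mr} proved that this network routes every permutation in
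one slot if $d=1$, and in $2\lceil d/g\rceil$ slots otherwise. Their argument
enlarges a bipartite multigraph by two auxiliary graphs and then calls on
K\"onig's edge-coloring theorem. In this paper we prove the same theorem from
first principles, with neither of these steps.

\section{The Problem and Related Work}

Let $\pi$ be a permutation of $\{0,\dots,n-1\}$. Initially processor $i$ holds
a packet $p_i$, and to \emph{route} $\pi$ is to bring every $p_i$ to processor
$\pi(i)$. As in \cite{mr}, the problem is offline: the schedule may depend on
the whole of $\pi$. For the online problem, see \cite{mronline}.

Gravenstreter and Melhem \cite{gm} determined when one slot suffices. Sahni
\cite{sahni1,sahni2} obtained the bound $2\lceil d/g\rceil$ for several
families, among them hypercube moves, vector reversal and bit-permute-complement
permutations. Mei and Rizzi \cite{mr} reached all permutations by sending each
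packet through an intermediate group, and we keep this idea of theirs. They
view a packet as an edge from its source group to its destination group. The
work then lies in splitting this $d$-regular bipartite multigraph into
$\max(d,g)$ matchings \emph{of equal size}.

That such a splitting exists is classical \cite{ff,dewerra1,dewerra2}. The
usual proofs obtain matchings by one device and equal sizes by another. The
matchings come from K\"onig's theorem \cite{konig}, which needs a proof of its
own, for instance by alternating paths or by Hall's theorem. A short recent
proof, of de Werra's stronger balanced form, is \cite[Lemma~3.4]{bpsu}: it adds
vertices to make degrees even, decomposes into cycles, and minimizes a sum of
squares. When $d<g$, neither statement gives equal sizes. These are enforced
beforehand by the auxiliary graphs in \cite{mr}, and afterwards by a separate
alternating-path argument in the textbook treatment \cite[Chapter~6]{bm}.

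Here the classes have equal size from the start, and a single exchange, which
cannot alter their sizes, turns them into matchings. Its ingredients are
borrowed. Improving two color classes at a time is de Werra's method
\cite{dewerra1}. Measuring progress by the number of distinct colors at the
vertices is the approach of Fournier \cite{fournier}, which \cite{bm} combines
with Euler tours to prove K\"onig's theorem. Two-coloring the union of two
pairings is the looping step for Bene\v{s} networks \cite{ot}. What we add is
the way they are combined. We pair just two packets for each repeated source or
destination, and we pair all the other packets arbitrarily. The arbitrary pairs
reduce the graph to disjoint cycles and also keep the sizes equal, so that
neither Euler tours nor a separate equalization are needed.

\section{Routing an Arbitrary Permutation in the POPS Network}

Give each packet two \emph{labels}: the source label ``from $a$'', where $a$ is
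the group in which it starts, and the destination label ``to $b$'', where $b$
is the group it must reach. The labels ``from $a$'' and ``to $a$'' are
different. Call a set of packets a \emph{batch}, and call a batch \emph{fair}
if no two of its packets share a label.

To see the purpose of this definition, take first $d=g$. One group can collect
a fair batch of $g$ packets in one slot, since they arrive on different
couplers. It can deliver them in the next slot, since they leave on different
couplers. So if the $g^2$ packets are split into $g$ fair batches of size $g$,
each group can serve one batch, and two slots suffice.
Subsection~\ref{sec:batches} finds the batches, and Subsection~\ref{sec:main}
gives the schedule for all $d$ and $g$.

\subsection{Permutation Routing: Getting to Fair Batches}
\label{sec:batches}

\begin{theorem}
\label{thm:batches}
Let $m$ and $k$ be positive integers. A set of $mk$ packets in which no label
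occurs more than $m$ times can be partitioned into $m$ fair batches of size $k$.
\end{theorem}

\begin{proof}
Let the \emph{score} of a batch be the number of distinct labels in it. Among
all partitions into $m$ batches of size $k$, take one of largest total score.
Suppose that a label $x$ is repeated in a batch $A$. Since $x$ occurs at most
$m$ times in all, it is missing from some other batch $B$.

Divide the $2k$ packets of $A\cup B$ into $k$ \emph{red} pairs as follows. For
each source label that occurs at least twice in $A\cup B$, pair two packets
that carry it. These pairs are disjoint, because a packet has only one source
label. Pair the remaining packets, whose number is even, arbitrarily. In the
same way, using destination labels, divide $A\cup B$ into $k$ \emph{blue} pairs.

Every packet has one red partner and one blue partner. The pairs therefore form
disjoint cycles that alternate in color, and so have even length (possibly
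two). Going around each cycle, put the packets alternately into two new batches
$A'$ and $B'$. This separates every pair. Hence $|A'|=|B'|=k$, and every label
that occurs at least twice in $A\cup B$ occurs in both $A'$ and $B'$.

Replace $A,B$ by $A',B'$. A label that occurs once in $A\cup B$ still
contributes $1$ to the sum of the two scores. A label that occurs more often
now contributes $2$, the most possible. As $x$ contributed $1$ and now
contributes $2$, the total score has increased, a contradiction.
\end{proof}

\begin{remark}
The proof is constructive. With $n=mk$ packets the total score is at most $2n$,
so any starting partition becomes fair after fewer than $2n$ exchanges. Each
can be found and carried out in $O(n)$ time, for a total of $O(n^2)$. We claim
no gain in running time. The schedule below accepts any partition into fair
batches of the stated size, including one computed by the fast edge-coloring
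algorithms used in \cite{mr}.
\end{remark}

\subsection{Permutation Routing: the Theorem of Mei and Rizzi}
\label{sec:main}

\begin{theorem}[{\cite[Theorem~2]{mr}}]
\label{thm:main}
For all positive integers $d$ and $g$, every permutation $\pi$ of the
processors of $\POPS(d,g)$ can be routed in one slot if $d=1$, and in
$2\lceil d/g\rceil$ slots if $d>1$.
\end{theorem}

\begin{proof}
If $d=1$, send each $p_i$ through its own coupler $c(\pi(i),i)$.

Otherwise, let $m=\max(d,g)$ and $k=\min(d,g)$. There are $mk$ packets, and
since $\pi$ is a permutation, each label occurs exactly $d\le m$ times.
Theorem~\ref{thm:batches} splits the packets into $m$ fair batches of size $k$.
Take the batches $g$ at a time, in $\lceil m/g\rceil=\lceil d/g\rceil$ rounds;
the last round may have fewer than $g$ batches.

In each round, assign its batches to different groups. Give the $k\le d$
packets of the batch assigned to group $h$ different processors of that group
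as their \emph{relays}. The round lasts two slots. A packet of this batch with
labels ``from $a$'' and ``to $b$'' travels as follows:
\[
\text{source}
\ \xrightarrow[\text{first slot}]{\quad c(h,a)\quad}\
\text{relay}
\ \xrightarrow[\text{second slot}]{\quad c(b,h)\quad}\
\text{destination}.
\]
Two packets using one coupler in the same slot would have the same $h$, and so
lie in the same batch. They would also have the same $a$ or the same $b$, which
fairness excludes. Moreover, a processor is the source of one packet, the
destination of one packet, and the relay of at most one packet per round. It
therefore writes at most one packet and reads at most one coupler in each slot.
The schedule is thus legal, and it delivers all packets in
$2\lceil d/g\rceil$ slots.
\end{proof}

\begin{remark}
Storage is also considered in \cite{mr}. If $d\le g$, our schedule leaves
exactly one packet in every processor after every slot. If $d>g$, choose the
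relays among the processors whose own packet belongs to the current round or an
earlier one. There are enough of them. In the last round all processors
qualify, and in any other round each of the $g$ batches contains a packet from
every group, so at least $g=k$ processors of each group qualify. After any
slot, a processor then holds at most one packet besides the one delivered to
it. For $d>g$ the delivered packet must in general be allowed for: when the two
processors of $\POPS(2,1)$ exchange packets, the first to receive has not yet
passed on its own.
\end{remark}

\subsection{Optimality}

The proof of Theorem~\ref{thm:main} is complete. To show how close it is to
best possible, we recall two counting arguments from \cite{sahni2,mr}.

\begin{proposition}
A permutation without fixed points needs at least $\lceil d/g\rceil$ slots. For
such a permutation, Theorem~\ref{thm:main} is within a factor of two of the
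optimum.
\end{proposition}

\begin{proof}
All $dg$ packets must cross a coupler, and each of the $g^2$ couplers carries
at most one packet per slot.
\end{proof}

\begin{proposition}
Let $d,g\ge 2$. The permutation $\pi(i)=(i+d)\bmod n$ needs at least
$\max(2,2d/g)$ slots. Hence the bound $2\lceil d/g\rceil$ is optimal in the
worst case if $d\le g$ or $g$ divides $d$.
\end{proposition}

\begin{proof}
Suppose that $t$ slots suffice, and count only crossings of the $g(g-1)$
couplers between different groups. Every packet makes at least one crossing. A
packet from group $a$ that makes exactly one must use $c((a+1)\bmod g,a)$, so
at most $t$ packets from each group do so. Since $d\ge2$, this rules out $t=1$.
It also gives $g(g-1)t\ge 2dg-gt$, that is, $t\ge 2d/g$.
\end{proof}

\section{Conclusion}

The routing theorem of Mei and Rizzi follows, for all $d$ and $g$, from one
observation: two batches of equal size can be redivided into two equal halves
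so that every repeated label appears in both. A partition with as many distinct
labels per batch as possible is therefore fair, and its batches can be relayed
$g$ at a time, in two slots per round.

\begin{thebibliography}{99}

\bibitem{bpsu}
I.~I. Bogdanov, F.~Petrov, A.~Sadovnichiy and F.~Ushakov.
On biregular multigraphs and matchings in tensor products of bipartite graphs.
arXiv:2603.18253, 2026.

\bibitem{bm}
J.~A. Bondy and U.~S.~R. Murty.
\emph{Graph Theory with Applications}. Macmillan, 1976.

\bibitem{chiarulli}
D.~Chiarulli, S.~Levitan, R.~Melhem, J.~Teza and G.~Gravenstreter.
Multiprocessor interconnection networks using partitioned optical passive star
(POPS) topologies and distributed control.
In \emph{Proc.\ First International Workshop on Massively Parallel Processing
Using Optical Interconnections}, 1994.

\bibitem{ff}
J.~Folkman and D.~R. Fulkerson.
Edge colorings in bipartite graphs.
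In \emph{Combinatorial Mathematics and its Applications}, University of North
Carolina Press, 1969.

\bibitem{fournier}
J.-C. Fournier.
Colorations des ar\^etes d'un graphe.
\emph{Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle} 15, 1973.

\bibitem{gm}
G.~Gravenstreter and R.~Melhem.
Realizing common communication patterns in partitioned optical passive stars
(POPS) networks.
\emph{IEEE Transactions on Computers} 47, 1998.

\bibitem{konig}
D.~K\"onig.
\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre.
\emph{Mathematische Annalen} 77, 1916.

\bibitem{mr}
A.~Mei and R.~Rizzi.
Routing permutations in partitioned optical passive stars networks.
arXiv:cs/0109027, 2001.

\bibitem{mronline}
A.~Mei and R.~Rizzi.
Online permutation routing in partitioned optical passive star networks.
arXiv:cs/0502093, 2005.

\bibitem{ot}
D.~C. Opferman and N.~T. Tsao-Wu.
On a class of rearrangeable switching networks, Part~I: Control algorithm.
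\emph{Bell System Technical Journal} 50, 1971.

\bibitem{sahni1}
S.~Sahni.
The partitioned optical passive stars network: simulations and fundamental
operations.
\emph{IEEE Transactions on Parallel and Distributed Systems} 11, 2000.

\bibitem{sahni2}
S.~Sahni.
Matrix multiplication and data routing using a partitioned optical passive
stars network.
\emph{IEEE Transactions on Parallel and Distributed Systems} 11, 2000.

\bibitem{dewerra1}
D.~de Werra.
Equitable colorations of graphs.
\emph{Revue fran\c{c}aise d'informatique et de recherche op\'erationnelle}
5(R-3):3--8, 1971.

\bibitem{dewerra2}
D.~de Werra.
Balanced schedules.
\emph{INFOR} 9(3):230--237, 1971.

\end{thebibliography}

\end{document}
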